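# A short proof of the formula for the graphical derivative of the normal-cone mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the Gfrerer–Outrata formula for the graphical derivative of the regular normal-cone mapping to a set given by finitely many $C^2$ inequalities. We give a short, self-contained proof under metric subregularity of the constraint system alone. The lower estimate of the derivative, which is the laborious part of the earlier direct proofs, is deduced from the upper estimate by one projection and a chain of three inequalities. No second-order duality, Hoffman estimate or epi-convergence is needed.

**Keywords:** normal-cone mapping; graphical derivative; metric subregularity

## 1. Introduction

The stability of solutions to parameterized variational inequalities can often be read off from generalized derivatives of a normal-cone mapping. We consider the regular normal-cone mapping $y\mapsto\hat N_\Gamma(y)$ associated with
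$$\Gamma=\{y\in\mathbb R^m\mid q_i(y)\le 0,\ i=1,\dots,l\},$$
where $q=(q_1,\dots,q_l)^T$ is twice continuously differentiable. Under a constraint qualification, its graphical derivative at a point $(\bar y,\bar y^*)$ of the graph is
$$D\hat N_\Gamma(\bar y,\bar y^*)(v)=\{\nabla^2(\lambda^Tq)(\bar y)v\mid\lambda\in\bar\Lambda(v)\}+\hat N_{\bar K}(v),\qquad v\in\mathbb R^m. \tag{1}$$
Here $\bar K$ is the critical cone, and $\bar\Lambda(v)$ consists of the Lagrange multipliers that maximize $v^T\nabla^2(\lambda^Tq)(\bar y)v$.

Under the Mangasarian–Fromovitz constraint qualification, (1) can be found in Rockafellar and Wets [11, Corollary 13.43(a), Exercise 13.17]. The main theorem of Gfrerer and Outrata [4, Theorem 1] relaxes this assumption. It states that "$\supset$" holds in (1) whenever $M(y):=q(y)-\mathbb R^l_-$ is metrically subregular at $(\bar y,0)$. It further states that equality holds if $M$ is also metrically regular, with a common modulus, near $(y,0)$ for all feasible $y\ne\bar y$ close to $\bar y$. Chieu and Hien [2], following the same approach, showed that the second assumption is superfluous. We prove this stronger form.

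The lower estimate "$\supset$" has been obtained along two lines. In the first, that of [4, 2], one solves the dual of the linear program defining $\bar\Lambda(v)$, builds a parabolic arc from the solution and restores feasibility along it. The arc then serves as a competitor in second-order estimates for a perturbed projection problem. For conic constraints, approximate duality takes the place of linear programming duality; see Hang et al. [6] and Gfrerer and Mordukhovich [3]. In the second line, Mohammadi et al. [10, Theorem 7.2] first establish twice epi-differentiability and then use its connection with proto-differentiability of subgradient mappings, cf. [11, Theorem 13.40].

The upper estimate "$\subset$" is proved in [4] by Hoffman's lemma and a correction of difference quotients of multipliers. Benko [1] derives it from calculus rules based on an inner calmness property of the multiplier mapping. Several of these works cover more general constraints than ours.

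Our proof rests on two observations.

- For the upper estimate one need not control difference quotients of multipliers. Their images under $\nabla q(\bar y)^T$ converge automatically and already belong to $\hat N_{\bar K}(v)$.
- The upper estimate implies the lower one. Given $v^*$ in the right-hand side of (1) and a small $\alpha>0$, projection onto $\Gamma$ produces *some* tangent $(u,u^*)$ to the graph with $u+\alpha u^*=v+\alpha v^*$. The upper estimate applies to this tangent, and strict convexity then forces $(u,u^*)=(v,v^*)$.

The ingredients are classical. The coordinate $v+\alpha v^*$ is that of Minty [9]; see Wachsmuth [12] for the relation between derivatives of resolvents and proto-derivatives. Identifying cluster points of difference quotients of a projection through a limit problem is familiar from Mignot [8] and Haraux [7]. Projecting a perturbation of $\bar y+\alpha\bar y^*$, and the comparison of multipliers in (8) below, are taken from [4]. Our contribution is the argument based on the two observations, which to our knowledge has not been used for (1) before. The formula itself is not new.

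The note is organized as follows. Section 2 recalls the definitions. Section 3 fixes the notation and proves the only auxiliary lemma. Section 4 contains the theorem and its proof, and Section 5 closes with some comments.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $d(\cdot,\Omega)$ for the distance to $\Omega$, $\operatorname{gph}$ for the graph of a mapping, and $a^+$ for the componentwise positive part of $a$.

## 2. Background from variational analysis

For $\Omega\subset\mathbb R^d$ and $z\in\Omega$, the *tangent cone* and the *regular normal cone* are
$$T_\Omega(z):=\{w\mid\exists\,t_k\downarrow0,\ w_k\to w\text{ with }z+t_kw_k\in\Omega\},$$
$$\hat N_\Omega(z):=\{z^*\mid z^{*T}w\le0\ \ \forall w\in T_\Omega(z)\}.$$
We put $\hat N_\Omega(z):=\emptyset$ for $z\notin\Omega$. The *graphical derivative* $D\Psi(z,z^*)$ of a multifunction $\Psi$ is the multifunction whose graph is $T_{\operatorname{gph}\Psi}(z,z^*)$.

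Two elementary facts will be used.

**(F1)** If $z$ is a nearest point of $\Omega$ to $x$, then $x-z\in\hat N_\Omega(z)$. Indeed, $2(x-z)^T(z'-z)\le\|z'-z\|^2$ for all $z'\in\Omega$.

**(F2)** If $\Omega$ is convex and $z\in\Omega$, then $\hat N_\Omega(z)=\{z^*\mid z^{*T}(z'-z)\le0\ \ \forall z'\in\Omega\}$. Consequently, if $f$ is differentiable and strictly convex and $-\nabla f(z)\in\hat N_\Omega(z)$, then $z$ is the unique minimizer of $f$ on $\Omega$.

Since $M^{-1}(0)=\Gamma$ and $d(0,M(y))=\|q(y)^+\|$, our qualification condition takes the following form.

**Definition 1.** Let $\bar y\in\Gamma$. The mapping $M$ is *metrically subregular at $(\bar y,0)$ with modulus $\kappa>0$* if $\bar y$ has an open neighborhood $U$ such that
$$d(y,\Gamma)\le\kappa\|q(y)^+\|\qquad\forall y\in U. \tag{2}$$

## 3. Notation and an auxiliary result

With $y\in\Gamma$ and $y^*\in\mathbb R^m$ we associate the active index set, the linearized tangent cone and the multiplier set,
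$$\mathcal I(y):=\{i\mid q_i(y)=0\},\qquad T^{\rm lin}_\Gamma(y):=\{w\mid\nabla q_i(y)w\le0,\ i\in\mathcal I(y)\},$$
$$\Lambda(y,y^*):=\{\lambda\in\mathbb R^l_+\mid\lambda^Tq(y)=0,\ \nabla q(y)^T\lambda=y^*\}.$$
A first-order expansion of the active constraints shows that $T_\Gamma(y)\subset T_\Gamma^{\rm lin}(y)$ always holds.

From now on $(\bar y,\bar y^*)\in\operatorname{gph}\hat N_\Gamma$ is fixed, and we abbreviate
$$A:=\nabla q(\bar y),\qquad H_\lambda:=\nabla^2(\lambda^Tq)(\bar y),\qquad\bar K:=T_\Gamma(\bar y)\cap\{\bar y^*\}^\perp,$$
$$\bar\Lambda:=\Lambda(\bar y,\bar y^*),\qquad\bar\Lambda(v):=\operatorname*{arg\,max}_{\lambda\in\bar\Lambda}\,v^TH_\lambda v.$$
For each $\lambda\in\bar\Lambda$, Taylor's formula reads
$$\lambda^Tq(y)=\bar y^{*T}(y-\bar y)+\tfrac12(y-\bar y)^TH_\lambda(y-\bar y)+o(\|y-\bar y\|^2). \tag{3}$$
Note that the linear term does not depend on $\lambda$.

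The following first-order lemma is known; for the multiplier bound see, e.g., Gfrerer and Ye [5, Theorem 3]. We include a proof.

**Lemma 1.** *Assume (2) and let $y\in\Gamma\cap U$. Then $T_\Gamma(y)=T^{\rm lin}_\Gamma(y)$, and for every $y^*\in\hat N_\Gamma(y)$ there is some $\lambda\in\Lambda(y,y^*)$ with $\|\lambda\|\le\kappa\|y^*\|$.*

*Proof.* Given $w\in\mathbb R^m$, define $p\in\mathbb R^l_+$ by $p_i:=(\nabla q_i(y)w)^+$ for $i\in\mathcal I(y)$ and $p_i:=0$ otherwise. For small $t>0$ let $y+tw_t$ be a nearest point of $\Gamma$ to $y+tw$. By (2),
$$\|w-w_t\|\le\kappa\|q(y+tw)^+\|/t\ \longrightarrow\ \kappa\|p\|\qquad(t\downarrow0).$$
Hence $(w_t)$ has a cluster point $\tilde w\in T_\Gamma(y)$ with $\|w-\tilde w\|\le\kappa\|p\|$. If $w\in T^{\rm lin}_\Gamma(y)$, then $p=0$ and $w=\tilde w$, which proves the first assertion.

Now let $B:=\{\lambda\in\mathbb R^l_+\mid\lambda^Tq(y)=0,\ \|\lambda\|\le\kappa\|y^*\|\}$. For arbitrary $w$ we have
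$$y^{*T}w\le y^{*T}(w-\tilde w)\le\kappa\|y^*\|\,\|p\|=\max_{\lambda\in B}\lambda^T\nabla q(y)w.$$
Thus $y^*$ cannot be strictly separated from the compact convex set $\nabla q(y)^TB$, and so belongs to it. $\square$

In particular, $\bar K$ is convex under (2).

## 4. Graphical derivative of $\hat N_\Gamma$

The graph of the right-hand side of (1) is
$$\mathcal T(\bar y,\bar y^*):=\{(v,v^*)\mid v\in\bar K,\ \exists\lambda\in\bar\Lambda(v):\ v^*-H_\lambda v\in\hat N_{\bar K}(v)\}. \tag{4}$$
The next statement contains both assertions of [4, Theorem 1].

**Theorem 1.** *Let $M$ be metrically subregular at $(\bar y,0)$ with modulus $\kappa$. Then*
$$T_{\operatorname{gph}\hat N_\Gamma}(\bar y,\bar y^*)=\mathcal T(\bar y,\bar y^*), \tag{5}$$
*that is, (1) holds. Moreover, every element $(v,v^*)$ of this cone is derivable: there are pairs $(u_t,u_t^*)$, converging to $(v,v^*)$ as $t\downarrow0$, such that*
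$$\bar y^*+tu_t^*\in\hat N_\Gamma(\bar y+tu_t)\qquad\forall t>0. \tag{6}$$

*Proof.* **Step 1. Every tangent $(v,v^*)$ satisfies the conditions in (4) with a multiplier of norm at most $\kappa\|\bar y^*\|$.**

Take $t_k\downarrow0$ and $(v_k,v_k^*)\to(v,v^*)$ such that $y_k^*:=\bar y^*+t_kv_k^*\in\hat N_\Gamma(y_k)$, where $y_k:=\bar y+t_kv_k\in\Gamma$. For large $k$, Lemma 1 provides $\lambda^k\in\Lambda(y_k,y_k^*)$ with $\|\lambda^k\|\le\kappa\|y_k^*\|$. Along a subsequence, $\mathcal I(y_k)$ equals a fixed set $J\subset\mathcal I(\bar y)$, and $\lambda^k$ converges to some $\lambda\in\bar\Lambda$ with $\|\lambda\|\le\kappa\|\bar y^*\|$.

Both $\lambda^k$ and $\lambda$ vanish outside $J$. For $i\in J$ we have $q_i(y_k)=q_i(\bar y)=0$ and hence $\nabla q_i(\bar y)v=0$. Therefore
$$\lambda^Tq(y_k)=0,\qquad(\lambda^k)^TAv=0,\qquad\bar y^{*T}v=\lambda^TAv=0. \tag{7}$$
Since $v\in T_\Gamma(\bar y)$, it follows that $v\in\bar K$. For every $\mu\in\bar\Lambda$, relations (7) and (3) give
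$$0\le\lambda^Tq(y_k)-\mu^Tq(y_k)=\tfrac12t_k^2\,v^T(H_\lambda-H_\mu)v+o(t_k^2), \tag{8}$$
so that $\lambda\in\bar\Lambda(v)$. Finally,
$$\xi_k:=\frac{A^T\lambda^k-\bar y^*}{t_k}=v_k^*-\frac{(\nabla q(y_k)-A)^T\lambda^k}{t_k}\ \longrightarrow\ v^*-H_\lambda v.$$
For $w\in\bar K$ we have $t_k\xi_k^T(w-v)=(\lambda^k)^TAw\le0$, by (7) and $\bar y^{*T}w=0$. Dividing by $t_k$ and passing to the limit yields $v^*-H_\lambda v\in\hat N_{\bar K}(v)$.

**Step 2. Every $(v,v^*)\in\mathcal T(\bar y,\bar y^*)$ is a derivable tangent.**

Let $\lambda$ be a multiplier for $(v,v^*)$ as in (4). There is some $c>0$ with
$$\bar y^{*T}(y-\bar y)\le c\|y-\bar y\|^2\qquad\forall y\in\Gamma. \tag{9}$$
In a small ball around $\bar y$ this follows from (3) and $\lambda^Tq(y)\le0$. Outside that ball it follows from the Cauchy–Schwarz inequality. Choose $\alpha>0$ so small that $4\alpha c\le1$ and
$$\alpha\|H_\nu\|<1\quad\text{whenever }\|\nu\|\le\max\{\|\lambda\|,\kappa\|\bar y^*\|\}. \tag{10}$$

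Put $h:=v+\alpha v^*$. For $t>0$ let $\bar y+tu_t$ be any nearest point of $\Gamma$ to $\bar y+\alpha\bar y^*+th$, and define $u_t^*$ by $u_t+\alpha u_t^*=h$. The residual of this projection is $\alpha(\bar y^*+tu_t^*)$, so (6) holds by (F1). Since $\bar y\in\Gamma$, we have $\|\alpha\bar y^*+th-tu_t\|\le\|\alpha\bar y^*+th\|$. Squaring and using (9), we obtain
$$t^2\|u_t\|^2\le2\alpha\,\bar y^{*T}(tu_t)+2t^2h^Tu_t\le\tfrac12t^2\|u_t\|^2+2t^2\|h\|\,\|u_t\|.$$
Thus $\|u_t\|\le4\|h\|$, and the pairs $(u_t,u_t^*)$ are bounded. It remains to show that each of their cluster points $(u,u^*)$ as $t\downarrow0$ equals $(v,v^*)$.

Such a pair satisfies $u+\alpha u^*=h$, and by (6) it is tangent to $\operatorname{gph}\hat N_\Gamma$ at $(\bar y,\bar y^*)$. By Step 1, $u\in\bar K$ and $u^*-H_\mu u\in\hat N_{\bar K}(u)$ for some $\mu\in\bar\Lambda(u)$ with $\|\mu\|\le\kappa\|\bar y^*\|$. The two quadratic functions
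$$f_\nu(w):=\tfrac12\|w-h\|^2+\tfrac\alpha2\,w^TH_\nu w,\qquad\nu\in\{\lambda,\mu\},$$
are strictly convex by (10), and
$$-\nabla f_\lambda(v)=\alpha(v^*-H_\lambda v)\in\hat N_{\bar K}(v),\qquad-\nabla f_\mu(u)=\alpha(u^*-H_\mu u)\in\hat N_{\bar K}(u).$$
By (F2), $v$ is the unique minimizer of $f_\lambda$ on $\bar K$, and $u$ is that of $f_\mu$. Using in turn $\mu\in\bar\Lambda(u)$, the minimality of $u$, and $\lambda\in\bar\Lambda(v)$, we get
$$f_\lambda(u)\le f_\mu(u)\le f_\mu(v)\le f_\lambda(v). \tag{11}$$
Hence $u=v$, and so $u^*=(h-u)/\alpha=v^*$. $\square$

The proof did not require $\bar\Lambda(v)$ to be nonempty for every critical direction. This known fact, cf. [3, Proposition 3.2], is needed for the coderivative estimate in [4, Theorem 2]. It follows from the same argument.

**Corollary 1.** *Under the assumption of Theorem 1, for every $v\in\bar K$ the set $\bar\Lambda(v)$ contains a multiplier of norm at most $\kappa\|\bar y^*\|$. In particular, the domain of $D\hat N_\Gamma(\bar y,\bar y^*)$ is $\bar K$.*

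*Proof.* The compact set $\Lambda_0:=\{\nu\in\bar\Lambda\mid\|\nu\|\le\kappa\|\bar y^*\|\}$ is nonempty by Lemma 1. Let $\lambda$ maximize $v^TH_\nu v$ over $\nu\in\Lambda_0$, and repeat Step 2 with $v^*:=H_\lambda v$. The maximality of $\lambda$ enters only in the last inequality of (11), where it is compared with $\mu\in\Lambda_0$. So again $u=v$, and $\mu\in\bar\Lambda(v)\cap\Lambda_0$. $\square$

**Remark 1.** Metric subregularity was used only through Lemma 1, that is, for the convexity of $\bar K$ and the multiplier bound. Suppose instead that there is some $\rho\ge0$ such that $\Lambda(y,y^*)$ contains an element of norm at most $\rho$ for all $(y,y^*)\in\operatorname{gph}\hat N_\Gamma$ near $(\bar y,\bar y^*)$. Then Steps 1 and 2 apply with $\rho$ as the multiplier bound, and they prove (5) with $\bar K$ replaced by $T^{\rm lin}_\Gamma(\bar y)\cap\{\bar y^*\}^\perp$. The role of bounded multipliers in the upper estimate was already pointed out in [4, Section 7].

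**Example 1.** Let $m=1$, $q(y)=(y,y^2)^T$, $\bar y=0$ and $\bar y^*=1$, so that $\Gamma=\{0\}$. For $y<0$ we have $d(y,\Gamma)=|y|$ and $\|q(y)^+\|=y^2$, so (2) fails. However, $(y^*,0)^T\in\Lambda(0,y^*)$ for all $y^*>0$, and Remark 1 applies. The linearized critical cone is $\{0\}$, and the formula returns the correct tangent cone $\{0\}\times\mathbb R$. $\triangle$

## 5. Conclusion

For metrically subregular systems of $C^2$ inequalities, formula (1) follows from Taylor's formula, compactness, nearest points and one separation argument. The error bound (2) is used only at first order. The dual linear program, the parabolic arc with its second-order estimates, the multiplier description of $\hat N_{\bar K}(v)$, Hoffman's lemma and the multiplier correction of [4] are all unnecessary. Derivability of all tangents, that is, proto-differentiability of $\hat N_\Gamma$, is obtained in [10] through epi-convergence. Here it comes from the same two steps.

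## References

Statement numbers in [3, 5, 10] refer to the arXiv versions.

[1] Benko M (2021) On inner calmness\*, generalized calculus, and derivatives of the normal cone mapping. *J. Nonsmooth Anal. Optim.* 2:5881.

[2] Chieu NH, Hien LV (2017) Computation of graphical derivative for a class of normal cone mappings under a very weak condition. *SIAM J. Optim.* 27(1):190–204.

[3] Gfrerer H, Mordukhovich BS (2019) Second-order variational analysis of parametric constraint and variational systems. *SIAM J. Optim.* 29(1):423–453. arXiv:1711.07082.

[4] Gfrerer H, Outrata JV (2016) On computation of generalized derivatives of the normal-cone mapping and their applications. *Math. Oper. Res.* 41(4):1535–1556.

[5] Gfrerer H, Ye JJ (2017) New constraint qualifications for mathematical programs with equilibrium constraints via variational analysis. *SIAM J. Optim.* 27(2):842–865. arXiv:1611.07891.

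[6] Hang NTV, Mordukhovich BS, Sarabi ME (2020) Second-order variational analysis in second-order cone programming. *Math. Program.* 180:75–116. arXiv:1707.07766.

[7] Haraux A (1977) How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities. *J. Math. Soc. Japan* 29(4):615–631.

[8] Mignot F (1976) Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.* 22(2):130–185.

[9] Minty GJ (1962) Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29(3):341–346.

[10] Mohammadi A, Mordukhovich BS, Sarabi ME (2022) Variational analysis of composite models with applications to continuous optimization. *Math. Oper. Res.* 47(1):397–426. arXiv:1905.08837.

[11] Rockafellar RT, Wets RJ-B (1998) *Variational Analysis* (Springer, Berlin).

[12] Wachsmuth G (2021) From resolvents to generalized equations and quasi-variational inequalities: existence and differentiability. arXiv:2109.13569.
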